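# A Nearly Linear Membership-Query Algorithm for Polytopes with Few Known Edge Directions and Its Application to Two Matroid Problems

Claude

*Autonomous unpublished manuscript*

## 0. Abstract.

We consider the minimization of a known convex Lipschitz function, under known convex side constraints, over a polytope in $\mathbb R^n$. The polytope is given by a membership oracle, an inscribed ball and a circumscribed ball. For general convex bodies about $n^2$ queries are necessary and sufficient. We give a randomized algorithm that needs only $n$ queries, up to a polylogarithmic factor, when the edge directions of the polytope belong to a known list of polynomial length, or when each edge changes a bounded number of coordinates. The objective and the side constraints are met to within $\varepsilon$, and the logarithms involve $n$, $1/\varepsilon$ and the ratio of the two radii. The bound is optimal up to the polylogarithmic factor.

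As a first application, weighted intersection of two integral polymatroids is solved exactly with a nearly linear number of membership queries. The second application concerns the linear relaxation of color-constrained matroid problems, where the number of queries is nearly linear in the number of colors. Throughout, queries may be made at fractional points, and computation between queries is not counted.

## 1. Introduction.

Let $P\subset\mathbb R^n$, $n\ge2$, be a polytope that contains the unit ball and lies in the ball of radius $R$, both centered at the origin. The polytope is unknown, but we may ask whether any point of our choice belongs to it. Let $K$ be a known closed convex set that meets $P$, and let $f$ be a known convex 1-Lipschitz function on $\mathbb R^n$. We study the problem

$$\text{minimize } f(y)\quad\text{subject to}\quad y\in P\cap K. \tag{Q}$$

A model case is the problem of Brezovec, Cornuéjols and Glover [BCG], in which a minimum weight matroid base must respect bounds on the number of its elements of each of $m$ colors. Their algorithm works on a digraph with only $m$ nodes, because a swap changes at most two color counts. In polyhedral terms, the relevant polytope may have exponentially many facets, but its edges point in few directions. We show that this property alone makes the query complexity of (Q) nearly linear.

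Say that a set of unit vectors has **index** $k\ge1$ if, for every $0<\delta\le1/2$, some set of at most $(n/\delta)^k$ unit vectors comes within distance $\delta$ of each of its members. A list of $n^k$ directions has index $k$. The set of all unit vectors with at most $s$ nonzero coordinates has index $2s$, since $\binom ns(3/\delta)^s\le(n/\delta)^{2s}$.

**Theorem 1.** Assume that the edge directions of $P$ belong to a known set of index $k$. Let $0<\varepsilon\le1/2$, $N=nR/\varepsilon$ and $L=k\ln N$. There is a randomized algorithm that makes $O(nL^{14})$ membership queries and, with probability at least $1-1/N$, returns a point $y\in P$ such that
$$\operatorname{dist}(y,K)\le\varepsilon\qquad\text{and}\qquad f(y)\le\min_{P\cap K}f+\varepsilon .$$

Lee, Sidford and Vempala [LSV] optimize over a general convex body with $\tilde O(n^2)$ membership queries. Vempala [V] recently proved that $\Omega(n^2/\log^2n)$ are necessary, even for a linear objective and a randomized algorithm. Some hypothesis on $P$ is therefore unavoidable. To our knowledge, $\tilde O(n^2)$ was also the best bound for the intersection of two polymatroids given by membership oracles.

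Cutting plane methods give nearly linear query bounds when each cutting plane has a short description, as for bipartite matching [BBEMN]. That is not our situation: it can take $n$ bits to name one facet of a polymatroid. Known edge directions were used by Onn and Rothblum [OR] for a different purpose, convex maximization in fixed dimension.

Two limits of the result should be kept in mind. First, we count only queries. The work between queries is done in exact real arithmetic, and we claim no running time. Second, a membership oracle for a matroid polytope is stronger than an independence oracle, which accepts only 0-1 points. We do not improve the bounds in that model, such as $\tilde O(nr^{3/4})$ for cardinality intersection [B] and $\tilde O(nr\log W)$ for weighted intersection [EN], where $r$ is the rank and $W$ the largest weight.

Section 2 collects known facts. In Section 3 we prove an exchange theorem valid for all polytopes and derive the algorithm from it. The queries are counted in Section 4. Section 5 treats several polytopes and gives a lower bound. Sections 6 and 7 contain the applications to polymatroid intersection and to color constraints.

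## 2. Known results.

We write $\|\cdot\|$ for the Euclidean norm, $h(\lambda)=\max_{y\in P}\langle\lambda,y\rangle$ for the support function of $P$, and $\gamma(y)=\inf\{t>0:y/t\in P\}$ for its gauge. The gauge is convex and 1-Lipschitz, and it can be evaluated by bisection with membership queries. A subgradient $\lambda$ of $\gamma$ at $y$ satisfies $\langle\lambda,y\rangle=\gamma(y)$, $h(\lambda)\le1$ and $\|\lambda\|\le1$.

**Proposition 1.** (Gaussian interpolation; see [C].) Let $F$ be smooth with bounded first and second derivatives. Let $X$ and $Y$ be independent centered Gaussian vectors with covariances $\Sigma_X$ and $\Sigma_Y$. Then
$$\mathbb EF(Y)-\mathbb EF(X)=\tfrac12\int_0^1\mathbb E\operatorname{tr}\big[\nabla^2F(\sqrt t\,Y+\sqrt{1-t}\,X)\,(\Sigma_Y-\Sigma_X)\big]\,dt .$$

Next let $D$ be a finite set of unit vectors containing the coordinate vectors. For positive weights $w=(w_b)_{b\in D}$ define
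$$\Phi(w)=\min_A\Big\{\sum_{b\in D}w_b\|Ab\|-\ln\det A\Big\},$$
where $A$ ranges over the symmetric positive definite matrices. The following is a form of Lewis's change of density [L].

**Proposition 2.** The minimizer $A$ is unique. Put $d_b=\|Ab\|$, $u_b=Ab/d_b$ and $\tau_b=w_bd_b$. Then
$$\sum_b\tau_bu_bu_b^T=I,\qquad\sum_b\tau_b=n .$$
The function $\Phi$ is concave, nondecreasing and differentiable, its gradient is $(d_b)$, and $\Phi(tw)=\Phi(w)+n\ln t$.

**Proof.** The objective is strictly convex in $A$, and it tends to infinity as $A$ becomes large or singular. By polar decomposition its minimizer is also optimal among all matrices of positive determinant. Replace $A$ by $(I+tE)A$ for an arbitrary matrix $E$ and differentiate at $t=0$. This gives the first identity, and its trace is the second. The function $\Phi$ is a minimum of nondecreasing affine functions with a unique minimizer, so Danskin's theorem gives its gradient. The last formula follows on replacing $A$ by $A/t$. //

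A point outside $P$ gives access to linear functions of a violated inequality. This is the finite difference argument of [LSV], in the form we need.

**Proposition 3.** Let $0<\beta,\omega<1$, $\|y\|\le R$ and $\gamma(y)>1+\beta$. By one random choice we can fix a vector $\lambda$, unknown to us, with
$$\|\lambda\|\le1,\qquad h(\lambda)\le1,\qquad\langle\lambda,y\rangle\ge1+\beta/2. \tag{1}$$
Except with probability $\omega$ over this choice, we can then compute $\langle\lambda,v\rangle$ for any $v$, with error at most $\omega\|v\|_1$, using $O(\log(nR/(\beta\omega)))$ queries.

**Proof.** Let $a=\beta/(4n)$ and $t=a\omega^2/(2n)$. Choose $y'$ uniformly in $y+[-a,a]^n$, and let $\lambda$ be a subgradient of $\gamma$ at $y'$. Since $\|y'-y\|\le\beta/4$, (1) holds.

Put $\Delta_i=\gamma(y'+te_i)+\gamma(y'-te_i)-2\gamma(y')\ge0$. For a convex 1-Lipschitz function of one variable, this second difference has integral at most $2t^2$ over the line. Hence $\mathbb E\Delta_i\le t^2/a$. By Markov's inequality, all $\Delta_i$ are at most $\omega t/2$, except with probability $\omega$.

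In that case the nonnegative convex function $u\mapsto\gamma(y'+u)-\gamma(y')-\langle\lambda,u\rangle$ is at most $\omega t/2$ at the points $\pm te_i$, and therefore whenever $\|u\|_1\le t$. It suffices to evaluate $\gamma$ at $y'$ and at $y'+tv/\|v\|_1$, each with error $\omega t/4$. //

We call one such computation of $\langle\lambda,v\rangle$ a **measurement**.

## 3. The Algorithm.

The edges of $P$ enter the argument only through the following lemma. When $P$ is a simplex, it amounts to the Sudakov–Fernique inequality.

**Lemma 1.** Let $X$ and $Y$ be centered Gaussian vectors such that $\operatorname{Var}\langle e,X\rangle\le\operatorname{Var}\langle e,Y\rangle$ for every edge direction $e$ of $P$. Then $\mathbb Eh(z+X)\le\mathbb Eh(z+Y)$ for every $z$.

**Proof.** In the interior of the normal cone of a vertex $v$, the gradient of $h$ equals $v$. Two such cones share a facet exactly when their vertices $v,v'$ are adjacent, and that facet has unit normal $e=(v'-v)/\|v'-v\|$. Thus the distributional Hessian of $h$ is a sum over the edges, in which the edge $vv'$ contributes $\|v'-v\|\,ee^T$ times surface measure on the facet.

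After convolution of $h$ with a Gaussian density, the Hessian at each point is therefore a nonnegative combination of the matrices $ee^T$, with bounded coefficients. Take $X$ and $Y$ independent. Proposition 1 gives the inequality for the smoothed function, and we let the smoothing tend to zero. //

Two bases of a matroid can be matched so that each matched pair, taken alone, is a valid swap [BCG, Proposition 1]. We need swaps that can be made simultaneously and in either direction. The next theorem provides them in any polytope, fractionally and with a logarithmic loss.

**Theorem 2.** Let $0<\delta\le1/2$. Let $D=-D$ be a finite set of unit vectors that contains the coordinate vectors and comes within $\delta$ of every edge direction of $P$. Put
$$T=1+\ln(4|D|),\quad Q=\lceil T/\delta\rceil,\quad s=\sqrt{2\ln Q},\quad\alpha=80\,Ts\,(1+\ln Q).$$
For any $y,y'\in P$ there is $x\in\mathbb R_+^D$ such that $\sum_bx_bb=y'-y$ and
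$$\sum_bx_b|\langle\lambda,b\rangle|\le\alpha\big(2h(\lambda)-\langle\lambda,y+y'\rangle+nR\delta\big)\qquad\text{whenever }\|\lambda\|\le1. \tag{2}$$

In words, we may start at the midpoint of $y$ and $y'$ and move along every direction $b$ by any amount between $-x_b/(2\alpha)$ and $x_b/(2\alpha)$. The resulting point is within $nR\delta/2$ of $P$. Razborov's bound on submodular complexity measures [R] suggested this statement. The weights $1/i$ in the proof come from the LePage series [LWZ].

**Proof.** Let $H(\lambda)=2h(\lambda)-\langle\lambda,y+y'\rangle$. This function is subadditive and positively homogeneous, and
$$|\langle\lambda,y'-y\rangle|\le H(\lambda)\le4R\|\lambda\| .$$
Summing (2) over the coordinate vectors gives
$$\sum_bx_b\le n\alpha(4R+nR\delta). \tag{3}$$
By compactness it is therefore enough to satisfy (2) on each finite set of vectors $\lambda$ that includes the coordinate vectors. By linear programming duality this reduces to the following claim.

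*Let $\lambda$ be a random vector taking finitely many values in the unit ball, and let $\sigma_b=\mathbb E|\langle\lambda,b\rangle|$. If $|\langle\psi,b\rangle|\le\sigma_b$ for all $b\in D$, then $\langle\psi,y'-y\rangle\le\alpha(\mathbb EH(\lambda)+nR\delta)$.*

Write $\bar H=\mathbb EH(\lambda)$, and note that $\|\psi\|\le\sqrt n$. Draw independent copies $\lambda^1,\dots,\lambda^Q$ of $\lambda$. If $\sigma_b\ge\delta$, the variable $T|\langle\lambda,b\rangle|/\sigma_b$ has mean $T$ and is at most $Q$. So the probability that no $i$ satisfies $|\langle\lambda^i,b\rangle|/i\ge\sigma_b/T$ is at most
$$\exp\big(-\mathbb E\lfloor T|\langle\lambda,b\rangle|/\sigma_b\rfloor\big)\le e^{1-T}=\frac1{4|D|}.$$
By Markov's inequality, with probability at least $1/2$,
$$\sum_iH(\lambda^i)/i\le2(1+\ln Q)\bar H. \tag{4}$$
Fix an outcome in which (4) holds and every $b$ with $\sigma_b\ge\delta$ has such an $i$.

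Let $\xi_0,\dots,\xi_Q$ be standard normal variables and $Z$ a standard Gaussian vector, all independent. Put
$$G=\sum_{i\ge1}\xi_i\lambda^i/i,\qquad Y=G+4\delta\sqrt n\,Z,\qquad X=\xi_0\psi/(2T).$$
Let $\rho(v)$ be the standard deviation of $\langle v,G\rangle$. This is a seminorm with $\rho(v)\le2\|v\|$, and $\sigma_b\le T\rho(b)+\delta$ for all $b\in D$. If $e$ is an edge direction and $b\in D$ satisfies $\|e-b\|\le\delta$, then
$$|\langle\psi,e\rangle|\le\sigma_b+\delta\sqrt n\le T\big(\rho(e)+4\delta\sqrt n\big)\le2T\sqrt{\operatorname{Var}\langle e,Y\rangle}.$$
Since $H$ differs from $2h$ by a linear function, Lemma 1 gives $\mathbb EH(z+X)\le\mathbb EH(z+Y)$. We use this with $z=s\sum_i\lambda^i/i$.

For the left side, the symmetry of $\xi_0$ gives
$$\mathbb EH(z+X)\ge\mathbb E|\langle z+X,y'-y\rangle|\ge|\langle\psi,y'-y\rangle|/(4T).$$
For the right side, subadditivity gives
$$H(z+Y)\le\sum_{i\ge1}\frac{(s+\xi_i)^+H(\lambda^i)+4R\,(s+\xi_i)^-}{i}+16R\delta\sqrt n\,\|Z\| .$$
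Now $\mathbb E(s+\xi_i)^+\le2s$ and $\mathbb E(s+\xi_i)^-\le e^{-s^2/2}\le\delta$. With (4) we obtain
$$\mathbb EH(z+Y)\le4s(1+\ln Q)(\bar H+R\delta)+16nR\delta .$$
Comparing the two sides proves the claim. //

We now use Theorem 2 to find a point of $P$ within $\varepsilon$ of $K$. The objective $f$ is restored at the end of Section 4. Intersect $K$ with the ball of radius $R$, and put
$$\beta=\varepsilon/(4R),\qquad\delta=\beta/(2nR).$$
Choose $D$ as in Theorem 2 with $|D|\le2(n/\delta)^k+2n$. This requires no queries. Let $\alpha$ be the resulting constant, and put
$$\mu=\frac{\beta}{2|D|},\qquad\nu=6nR\alpha,\qquad\ell=\ln(\nu/\mu),\qquad p=1-1/\ell .$$
Then $\alpha=O(L^{5/2})$ and $2\le\ell=O(L)$.

The algorithm runs in **phases**. A phase starts with a point $y_0\in P$, which is the origin in the first phase, and works with the known convex set
$$\mathcal X=\Big\{x\in[\mu,\nu]^D:\ y_0+\sum_bx_bb\in K\Big\}.$$
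To each $x\in\mathcal X$ corresponds the **trial point** $y(x)=y_0+\frac12\sum_bx_bb$, whose norm is at most $R$. The trial point is **accepted** if $y(x)/(1+\beta)\in P$. The phase then ends, and $y(x)/(1+\beta)$ starts the next one.

A trial point is the midpoint of $y_0$ and a point of $K$. Since the distance to $K$ is a convex function, the new starting point is within $\frac12\operatorname{dist}(y_0,K)+\varepsilon/4$ of $K$. After $\lceil\log_2(2R/\varepsilon)\rceil$ phases we have a point of $P$ within $\varepsilon$ of $K$.

It remains to find an accepted trial point. For the analysis, fix $y^*\in P\cap K$, apply Theorem 2 to $y_0$ and $y^*$, and add $\mu$ to every coordinate of the resulting vector. Call the result $x^*$. Since $\sum_bb=0$, inequality (3) shows that $x^*\in\mathcal X$. For $z\in\mathbb R^n$ define a **cost vector** $c(z)\in\mathbb R^D$ by
$$c(z)_b=\langle z,b\rangle+|\langle z,b\rangle|/\alpha .$$

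**Lemma 2.** Let $x\in\mathcal X$, and let $\lambda$ satisfy (1) with $y=y(x)$. Then
$$\langle c(\lambda),x-x^*\rangle\ge\frac1\alpha\sum_bx_b|\langle\lambda,b\rangle| .$$

**Proof.** By (2) and $h(\lambda)\le1$,
$$\langle c(\lambda),x^*\rangle\le\langle\lambda,y^*-y_0\rangle+2-\langle\lambda,y_0+y^*\rangle+nR\delta+\mu|D|=2+\beta-2\langle\lambda,y_0\rangle .$$
By (1), the linear part of $\langle c(\lambda),x\rangle$ equals $2\langle\lambda,y(x)-y_0\rangle\ge2+\beta-2\langle\lambda,y_0\rangle$. Subtracting gives the result. //

The trial point may violate the inequality $\lambda$ only slightly. Even so, $c(\lambda)$ separates $x$ from $x^*$ by a margin of at least $1/(2\alpha)$ times $\sum_bx_b|c(\lambda)_b|$. A crude random estimate of $c(\lambda)$ is therefore useful, and we need not learn $\lambda$ itself.

We combine these estimates by the method of following the regularized leader (see [S]). Let $\Psi(x)=\Phi(w)$, where $w_b=x_b^p$. Lewis weights with a slightly shifted exponent were used in a barrier function by Lee and Sidford [LS]. Our choice of $p$ ensures that
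$$x_b/3\le w_b\le3x_b\qquad\text{for }x\in\mathcal X. \tag{5}$$
A phase begins with $g=0\in\mathbb R^D$ and repeats the following steps.

1. Let $x$ maximize $\Psi(x)-\langle g,x\rangle$ over $\mathcal X$.
2. Query $y(x)/(1+\beta)$. If it lies in $P$, end the phase.
3. Otherwise compute the random vector $\hat c$ of Lemma 3 below, and replace $g$ by $g+\eta\hat c$.

The step size $\eta$ and the remaining parameters are
$$\Gamma=\frac{6n\nu}\mu,\qquad\zeta=\frac1{200\alpha\Gamma},\qquad J=\lceil\log_2(1/\zeta)\rceil=O(L),\qquad\eta=\frac1{24000\,\alpha\ell J}.$$

## 4. Complexity of the Algorithm.

Fix an iteration with current vector $x$, and let $A,d_b,u_b,\tau_b$ be given by Proposition 2 for the weights $w_b=x_b^p$. All of these are known to the algorithm. Define three norms on $\mathbb R^n$:
$$|z|_1=\sum_bw_b|\langle z,b\rangle|,\qquad|z|_2=\|A^{-1}z\|,\qquad|z|_\infty=\max_b|\langle z,b\rangle|/d_b .$$
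Since $\langle z,b\rangle/d_b=\langle A^{-1}z,u_b\rangle$, Proposition 2 gives
$$|z|_2^2=\sum_b\tau_b\big(\langle z,b\rangle/d_b\big)^2\le|z|_1|z|_\infty,\qquad|z|_\infty\le|z|_2\le|z|_1. \tag{6}$$

**Lemma 3.** Suppose that $y(x)$ is not accepted. With an expected number $O(L^3)$ of queries we can produce a random vector $\hat c\in\mathbb R^D$ such that

(a) $|\hat c_b|\le4d_b$ for all $b$, always;

(b) $\mathbb E\sum_b\tau_b(\hat c_b/d_b)^2\le16J$;

(c) $\mathbb E\langle\hat c,x-x^*\rangle\ge1/(20\alpha)$.

The proof approximates $\lambda$ at a sequence of scales, as in the entropy estimates of [BLM]. It uses the sketches of [I] and [AMS] and the randomized telescoping sum of [RG].

**Proof.** Apply Proposition 3 at $y(x)$, with a precision $\omega\le\zeta$ to be fixed below. By (1), $\|\lambda\|\ge1/R$. Since $D$ contains the coordinate vectors, $|\lambda|_1\ge\mu/(3R)$.

*Normalization.* Let $C_b$ be independent standard Cauchy variables. Then $\langle\lambda,\sum_bC_bw_bb\rangle$ is distributed as $|\lambda|_1$ times a standard Cauchy variable. Take $O(L)$ independent measurements of this kind. Except with probability $\zeta$, the median of their exact absolute values lies between $0.6|\lambda|_1$ and $1.6|\lambda|_1$. If each measurement has error at most $0.1|\lambda|_1$, then twice the computed median is a number $S$ with
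$$|\lambda|_1\le S\le4|\lambda|_1 .$$
Put $\theta=\lambda/S$, so that $|\theta|_\infty\le|\theta|_1\le1$. (If the computed $S$ is zero, take all the vectors $\theta_j$ below to be zero.)

*Successive approximations.* We define $\theta_0=0,\theta_1,\dots,\theta_J$ so that, in every outcome,
$$|\theta_j|_1\le1,\qquad|\theta_j-\theta_{j-1}|_\infty\le2^{1-j}, \tag{7}$$
and, unless one of the estimates fails,
$$|\theta-\theta_j|_\infty\le2^{-j}. \tag{8}$$

Suppose that (8) holds for $j-1$, and let $z=\theta-\theta_{j-1}$. By (6), $|z|_2^2\le2^{2-j}$. For a uniformly random sign vector $\chi$, the variable
$$\langle z,A^{-1}\chi\rangle\,\langle\chi,u_b\rangle$$
has mean $\langle z,b\rangle/d_b$ and second moment at most $3|z|_2^2$. A single measurement gives this variable for all $b$ at once.

By Chebyshev's inequality, an average of $2^{j+10}$ independent copies is within $2^{-j-2}$ of its mean with probability at least $3/4$. The median of $O(L)$ such averages has this accuracy for all $b$, except with probability $\zeta/J$. Allow a further $2^{-j-2}$ for measurement error, and add the known values $\langle\theta_{j-1},b\rangle/d_b$. We obtain numbers $m_b$ within $2^{-j-1}$ of $\langle\theta,b\rangle/d_b$.

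Let $\theta_j$ be a vector that satisfies (7) and $|\langle\theta_j,b\rangle/d_b-m_b|\le2^{-j-1}$ for all $b$. If there is none, let $\theta_j=\theta_{j-1}$. When the estimates are accurate, $\theta$ itself satisfies these conditions. So a solution exists, and every solution satisfies (8).

*Precision.* Except with probability $\zeta$, all the Cauchy variables used are at most $e^{O(L)}$ in absolute value. Also $\|A^{-1}\chi\|\le|\chi|_1\le3\nu|D|\sqrt n$. Thus every measured vector has norm at most $e^{O(L)}$. The errors we allowed in the measurements are $0.1|\lambda|_1$ and $2^{-j-2}S/\sqrt n$, and both are at least $e^{-O(L)}$. Hence some $\omega=e^{-O(L)}$ suffices, and a measurement costs $O(L)$ queries. Counting the exceptional event of Proposition 3, the total probability of failure is at most $4\zeta$.

*The estimate.* Independently of everything above, draw a level $j\in\{1,\dots,J\}$ with probability $2^{-j}$, and put
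$$\hat c=2^j\big(c(\theta_j)-c(\theta_{j-1})\big).$$
With the remaining probability put $\hat c=0$. Only $\theta_1,\dots,\theta_j$ are actually computed, which takes $O(2^jL)$ measurements. The expected number of measurements is $O(JL)$, so the expected number of queries is $O(L^3)$.

We have $|c(z)_b-c(z')_b|\le2|\langle z-z',b\rangle|$. So (7) gives (a). By (6) and (7), the sum in (b) is at most $4^j\cdot4\cdot2^{2-j}=16\cdot2^j$ at level $j$, which gives (b).

For (c), averaging over the level gives $\mathbb E\hat c=\mathbb Ec(\theta_J)$. Since $\sum_bd_b=\sum_b\tau_b/w_b\le3n/\mu$, we have
$$|\langle c(z)-c(z'),x-x^*\rangle|\le\Gamma\,|z-z'|_\infty .$$
When nothing fails, Lemma 2 and (5) give $\langle c(\theta),x-x^*\rangle\ge1/(12\alpha)$, and so $\langle c(\theta_J),x-x^*\rangle\ge1/(12\alpha)-\zeta\Gamma$. In every outcome this last inner product is at least $-\Gamma$, because $|\theta_J|_\infty\le1$. Its expectation is therefore at least $1/(12\alpha)-6\zeta\Gamma\ge1/(20\alpha)$. //

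Let $V(g)=\max_{x'\in\mathcal X}\{\Psi(x')-\langle g,x'\rangle\}$. The next lemma is the reason for the exponent $p$.

**Lemma 4.** Let $x$ attain $V(g)$, and let $|v_b|\le d_b/(24\ell)$ for all $b$. Then
$$V(g+v)\le V(g)-\langle v,x\rangle+36\,\ell\sum_b\tau_b(v_b/d_b)^2 .$$

**Proof.** Take $x'\in\mathcal X$. Put $t_b=x_b'/x_b$ and $\varphi(t)=p(t-1)-t^p+1$. By concavity of $\Phi$,
$$\Psi(x')\le\Psi(x)+\sum_b\tau_b(t_b^p-1)=\Psi(x)+\langle\nabla\Psi(x),x'-x\rangle-\sum_b\tau_b\varphi(t_b).$$
Optimality of $x$ gives $\langle\nabla\Psi(x)-g,x'-x\rangle\le0$. Hence
$$\Psi(x')-\langle g+v,x'\rangle\le V(g)-\langle v,x\rangle+\sum_b\tau_b\big[a_b(1-t_b)-\varphi(t_b)\big],$$
where $a_b=v_bx_b/\tau_b$. By (5), $|a_b|\le3|v_b|/d_b\le1/(8\ell)$.

We have $\varphi(1)=\varphi'(1)=0$ and $\varphi''(t)=p(1-p)t^{p-2}\ge1/(8\ell)$ on $(0,2]$. Thus $\varphi'\ge|a_b|$ on $[2,\infty)$, and the bracket is nonincreasing there. On $(0,2]$ the bracket is at most
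$$a_b(1-t_b)-(t_b-1)^2/(16\ell)\le4\ell a_b^2\le36\,\ell\,(v_b/d_b)^2 .$$
Maximizing over $x'$ completes the proof. //

**Theorem 3.** If $P\cap K\ne\emptyset$, a phase makes an expected number $O(nL^{11})$ of queries.

**Proof.** Consider the potential $U(g)=V(g)-\Psi(x^*)+\langle g,x^*\rangle$. It is nonnegative because $x^*\in\mathcal X$. The monotonicity and scaling properties in Proposition 2 give $U(0)\le n\ell$.

By Lemma 3(a), Lemma 4 applies to $v=\eta\hat c$. Conditional on the past, an execution of Step 3 therefore changes $U$ in expectation by at most
$$-\frac\eta{20\alpha}+576\,\ell J\eta^2\le-\frac\eta{40\alpha}.$$
So the expected number of executions is at most $40\alpha n\ell/\eta=O(n\alpha^2\ell^2J)=O(nL^8)$. Each has conditional expected cost $O(L^3)$. //

**Proof of Theorem 1.** There are $O(L)$ phases. Hence, for any known closed convex set that meets $P$, an expected number $O(nL^{12})$ of queries yields a point of $P$ within $\varepsilon/2$ of that set.

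Apply this procedure to $K_t=K\cap\{f\le t\}$. Abandon a run if $\mathcal X$ is empty or if the run exceeds twice the bound on its expected cost. Make up to $O(\log N)$ independent runs, and call $t$ successful if one of them finishes. A finished run always returns a point $y\in P$ with $\operatorname{dist}(y,K)\le\varepsilon/2$ and $f(y)\le t+\varepsilon/2$. If $t$ is at least the optimum of (Q), it is unsuccessful with probability at most $N^{-C}$, for any constant $C$ we choose.

Start with the interval $[f(0)-R-1,\ f(0)+R]$ and test its upper end. Then bisect until a successful value is within $\varepsilon/2$ of an unsuccessful value or of the lower end. This takes $O(\log N)$ tests. With probability at least $1-1/N$ every unsuccessful value is below the optimum, and the point returned for the last successful value is then as required. The total is $O(nL^{14})$ queries. //

## 5. Several Polytopes and a Lower Bound.

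An intersection of polytopes can have many more edge directions than its constituents. For two matroids, single swaps give way to long alternating paths and cycles. The side constraints in (Q) let us avoid these new edges.

**Corollary 1.** Let each of $P_1,\dots,P_q\subset\mathbb R^n$ contain the unit ball, lie in the ball of radius $R$, and have its edge directions in a known set of index $k$. Suppose that each has its own membership oracle. With $O(q^2n\,(k\log(qnR/\varepsilon))^{14})$ queries we can find, with probability at least $9/10$, a point of $P_1\cap\dots\cap P_q$ at which $f$ is within $\varepsilon$ of its minimum over the intersection.

**Proof.** The product $P_1\times\dots\times P_q$ contains the unit ball and lies in the ball of radius $\sqrt qR$. Each of its edges is parallel to an edge of one factor, so its edge directions lie in a known set of index $k$. A query to the product costs $q$ queries.

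Apply Theorem 1 with accuracy $\varepsilon'=\varepsilon/(3R)$, objective $f(y^1)$, and $K$ the diagonal. The output $(y^1,\dots,y^q)$ satisfies $\|y^i-y^1\|\le2\varepsilon'$, so each gauge is at most $1+2\varepsilon'$ at $y^1$. The point $y^1/(1+2\varepsilon')$ lies in every $P_i$, and its value exceeds the minimum by at most $\varepsilon'+2\varepsilon'R\le\varepsilon$. //

The factor $n$ in Theorem 1 cannot be reduced. Let $P=\prod_i[-1,1+a_i]$ for an unknown $a\in\{0,1\}^n$. Take $K=\mathbb R^n$, $f(y)=-\sum_iy_i/\sqrt n$ and $\varepsilon=1/(3\sqrt n)$. An $\varepsilon$-optimal point of $P$ determines $a$. Once its random choices are fixed, an algorithm with $t$ queries has at most $2^t$ outputs. Success with probability $1/2$ therefore requires $t\ge n-1$.

Theorem 1 applies with $k=4$ to every polytope whose edges change at most two coordinates, provided the two balls are given. These are the polybasic polytopes of [FMTK]. They include polymatroids, bounded generalized polymatroids and bisubmodular polytopes.

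## 6. Weighted polymatroid intersection.

Let $|E|=n$. For $i=1,2$, let $\rho_i$ be an integer-valued, nondecreasing, submodular function with $\rho_i(\emptyset)=0$ and $\rho_i(E)\le r$, where $r$ is known. Let
$$P_i=\{y\in\mathbb R_+^E:\ y(S)\le\rho_i(S)\text{ for all }S\subseteq E\}.$$

**Theorem 4.** Suppose that $P_1$ and $P_2$ are given by membership oracles that accept fractional points. For known integer weights $w$ with $|w_e|\le W$, a maximum weight integer point of $P_1\cap P_2$ can be found, with probability at least $2/3$, using $O(n\log^{14}(2nrW))$ queries.

**Proof.** Query the coordinate vectors and delete every element whose vector is missing from $P_1$ or $P_2$. If at most one element remains, use bisection. Otherwise, keeping the notation $n$, both polytopes contain the ball of radius $1/(2n)$ about the point with all coordinates $1/(2n)$. Their edges change at most two coordinates [T]. After translation and scaling, Corollary 1 applies with $R=O(nr)$.

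Let $Z=10nr$, choose $\pi_e$ independently and uniformly in $\{1,\dots,Z\}$, and put $w'=(rZ+1)w+\pi$. The polytope $P_1\cap P_2$ is integral [E], and an integer point that is optimal for $w'$ is optimal for $w$.

We use the isolation argument of [KS]. As a function of $\pi_e$ alone, the optimal value is convex and piecewise linear, with integer slopes between $0$ and $r$. It has at most $r$ breakpoints, and two optima can differ in coordinate $e$ only at a breakpoint. So, with probability at least $9/10$, the optimum $y^*$ for $w'$ is unique.

Every other vertex is then worse by at least 1. A point of $P_1\cap P_2$ whose weight is within $1/(3r)$ of the optimum must therefore be within $1/3$ of $y^*$ in each coordinate. Corollary 1 finds such a point, and rounding gives $y^*$. //

The greedy algorithm for a single polymatroid makes $O(n\log(2r))$ membership queries. In this model, then, a second polymatroid costs only a polylogarithmic factor more. When $\rho_1$ and $\rho_2$ are rank functions, Theorem 4 solves weighted matroid intersection with $O(n\log^{14}(2nW))$ tests of fractional independence.

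## 7. Color constraints.

Let $M$ be a loopless matroid of rank at most $r$ whose elements are partitioned into nonempty color classes $E_1,\dots,E_m$. Let $w$ be real weights with $\sum_e|w_e|\le W$, where $W\ge1$. Only $m$, $r$ and $W$ are known. For $y\in\mathbb R^m$ define
$$F(y)=\min\{\langle w,\xi\rangle:\ \xi\text{ in the independence polytope of }M,\ \ \xi(E_i)=y_i\text{ for all }i\},$$
with $F(y)=\infty$ if there is no such $\xi$. Suppose that $y$ is integral and its sum is the rank of $M$. Then, by [E], $F(y)$ is the optimal value of the problem of [BCG] with both bounds for color $i$ equal to $y_i$. A **test** asks whether $F(y)\le z$, for real $y$ and $z$.

Consider $q$ such matroids, with value functions $F_1,\dots,F_q$, whose color counts are tied together by a known closed convex set $K\subseteq\mathbb R^{qm}$. The set $K$ can express shared quotas, bounds on overlapping groups of colors, or the requirement that each matroid contribute a base.

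**Theorem 5.** Let $0<\varepsilon\le1/2$, and assume that $\sum_jF_j(y^j)$ is finite somewhere on $K$. With $O(q^2m\log^{14}(qmrW/\varepsilon))$ tests we can find, with probability at least $2/3$, fractional color counts $(y^1,\dots,y^q)$ within $\varepsilon$ of $K$ for which $\sum_jF_j(y^j)$ exceeds its minimum over $K$ by at most $\varepsilon$.

**Proof.** For one matroid let $P=\{(y,z):F(y)\le z\le W+2\}$. Membership in $P$ takes one test. The polytope contains the ball of radius $1/(2m)$ about $(1/(2m),\dots,1/(2m),W+1)$, and its diameter is $O(r+W)$.

Let $P_0$ be the image of the independence polytope under the map that records color counts and weight. Then $P$ is obtained by extending $P_0$ upward and cutting it off at a level above all of $P_0$. Each edge of $P$ is thus vertical, or an edge of $P_0$, or an edge of the top facet, which is a copy of the projection of $P_0$.

An edge of a linear image of a polytope is parallel to the image of an edge. An edge of the independence polytope adds, removes or swaps one element. Hence every edge of $P$ changes at most three coordinates, namely two color counts and the weight.

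The product of the $q$ polytopes has the same property, so its edge directions lie in a known set of index 6. After translation and scaling, apply Theorem 1 to the product, with side constraints $K$ on the color counts and objective $\sum_jz_j/\sqrt q$. Each query costs $q$ tests. //

Theorem 5 concerns the linear relaxation, and for general $K$ it need not produce integer counts. The same qualification applies when Theorem 1 is used on the independence polytope itself with overlapping classes of elements. Degree bounds at adjacent nodes of a graph, which motivate the traveling salesman relaxations of [BCG], are of this kind.
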